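# HOW MUCH CAPACITY DOES A VARIATIONAL AUTOENCODER NEED TO KNOW WHAT IT DOESN'T KNOW?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

It has been conjectured that a variational autoencoder with enough latent dimensions, suitable capacity and a vanishing decoder variance $\gamma$ gives outliers lower likelihood than data. We determine how much capacity this takes at the global optimum, measuring capacity by the Lipschitz constant $L$ of the decoder. With a tight variational bound and a smooth positive density on a connected closed manifold, the conjecture holds with constant $L$, uniformly over outliers. For arbitrary $r$-dimensional data and outliers of dimension $1\le s<r$, there is a sharp threshold at $L=\gamma^{-(r-s)/2}$. Above it, the area under the ROC curve of every minimizer tends to one. Below it, for a generic density on two boxes, that area tends to zero along a sequence of variances, again for every minimizer. We also give two-class data on which every optimal VAE with a diagonal Gaussian encoder prefers outliers to data, at any large fixed capacity. The likelihood paradox can therefore be forced by the training objective, even with infinite data and perfect optimization.

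## 1 INTRODUCTION

Let data be drawn from a compactly supported probability measure $\mu$ on $\mathbb R^d$, possibly of much lower intrinsic dimension. A variational autoencoder (VAE) (Kingma & Welling, 2014) models them as $f(Z)+\sqrt\gamma\,W$, where $Z\in\mathbb R^\kappa$ and $W\in\mathbb R^d$ are independent standard Gaussian vectors. We write $\nu_f$ for the law of $f(Z)$ and $p_f$ for the model density. With unrestricted encoder networks, the training cost is

$$\int \inf_q\Big\{-\mathbb E_{z\sim q}\log \mathcal N(x\,|\,f(z),\gamma I)+\mathbb{KL}\big[q\,\|\,\mathcal N(0,I)\big]\Big\}\,\mu(dx).\tag{1}$$

If $q$ ranges over all distributions, the variational bound is tight and (1) equals $\ell(f)=-\int\log p_f\,d\mu$. If $q$ ranges over diagonal Gaussians, we denote (1) by $\ell_G(f)\ge\ell(f)$. The decoder ranges over the class $\mathcal F_L$ of $L$-Lipschitz maps $\mathbb R^\kappa\to\mathbb R^d$, on which both costs attain their minima.

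To detect outliers, one ranks inputs by likelihood. For an inlier $X\sim\mu$ and an independent outlier $Y\sim Q$, define the margin and the area under the ROC curve by

$$\Delta=\log p_f(X)-\log p_f(Y),\qquad \mathrm{AUC}=\Pr(\Delta\ge0).\tag{2}$$

Nalisnick et al. (2019) found that $\Delta$ is often negative when the outliers are simpler than the data. Our starting point is the response of Anonymous (n.d.). Assuming a reasonably tight bound, they argue that a VAE with large enough $\kappa$ and suitable capacity drives $\gamma$ to zero and aligns its support with the data. They conjecture that this isolates outliers, and in their experiments the margin changes sign as the network grows. They do not prove the conjecture or quantify "suitable."

Existing theory approaches this question from three directions.

- Dai & Wipf (2019) and Zheng et al. (2022) study reconstruction and active latent dimensions as $\gamma\to0$. Koehler et al. (2022) and Loaiza-Ganem et al. (2022) show that sending the cost to $-\infty$ identifies neither the support nor the density.
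- Zhang et al. (2021) show that a small estimation error *can* give outliers high likelihood. Kamkari et al. (2024) trace the effect to small amounts of mass on low-dimensional sets. Why training puts mass there is still described as open (Lu et al., 2026).
- Tanielian et al. (2020), Salmona et al. (2022), Issenhuth et al. (2023) and Tam et al. (2026) show that a generator must either be steep or leak mass between separated classes. Their bounds concern the amount of leaked mass, whereas detection depends on its density.

To our knowledge, no earlier result determines the margin (2) at the minimizers of the cost. Section 2 motivates the answer with an example. Section 3 states a positive theorem for connected manifolds, matching capacity bounds for general data, and a counterexample for Gaussian encoders. All proofs are in the supplementary file.

## 2 LEAKED MASS AND ITS DENSITY

Consider two $r$-dimensional classes a unit distance apart. A decoder in $\mathcal F_L$ needs latent distance $1/L$ to pass from one to the other, so it leaves mass of order $1/L$ in the gap. On the data, the model density has order $\gamma^{-(d-r)/2}$. If the leaked mass lies on an $s$-dimensional bridge, the density there has order $L^{-1}\gamma^{-(d-s)/2}$. For outliers on the bridge this suggests

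$$\Delta\approx\log L-\frac{r-s}{2}\log\frac1\gamma.\tag{3}$$

This calculation is only a heuristic, and it could fail in either direction. General data have gaps at every scale, so the leak might be much larger than $1/L$. Conversely, the cost never evaluates $p_f$ in the gap, so an optimal decoder with spare latent dimensions might spread the leak harmlessly.

We show that (3) is nevertheless the exact worst-case law. One spare latent dimension keeps the total leak over all scales at $O(1/L)$. In the other direction, minimizing the leak makes the decoder cross the gap in straight lines at full speed, which leaves it no freedom to spread sideways. If the data are concentrated where the crossing begins and ends, the entire bridge is concentrated too.

## 3 IMPLICATIONS FOR THE VAE

### 3.1 Analyses with Respect to Data Geometry and Capacity

**Connected smooth data:** We begin with the setting in which no bridge is needed.

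**Theorem 1** *Let $M\subset\mathbb R^d$ be a compact connected smooth submanifold without boundary, of dimension $r\ge1$. Let $\mu$ have a smooth positive density $m$ on $M$, and let $\kappa>r$. There is $L_0=L_0(\mu)$ such that any minimizers $f$ of $\ell$ over $\mathcal F_L$, with $L\ge L_0$, satisfy the following as $\gamma\to0$:*

$$\frac{(2\pi\gamma)^{(d-r)/2}\,p_f(X)}{m(X)}\to1\ \text{ in probability},$$

$$\sup\big\{p_f(y):\operatorname{dist}(y,M)\ge\sqrt\gamma\log(1/\gamma)\big\}=O(\gamma^N)\ \text{ for every }N.$$

Thus, at a fixed capacity, every minimizer learns the density on the manifold and rejects all outliers simultaneously. Holes cause no difficulty. In particular, the theorem covers the circle that Anonymous use to illustrate the failure of small models.

**Arbitrary data with sufficient capacity:** Say that a compact set $M$ has *dimension at most $r$* if $O(t^{-r})$ balls of radius $t$ cover it, for $0<t\le1$. Say that $Q$ has *dimension at least $s$* if it gives mass $O(t^s)$ to balls of radius $t$, uniformly in their centers.

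**Theorem 2** *Let $M$ have dimension at most $r\in\{1,\dots,d\}$, and let $\kappa>r$. Let $Q$ have dimension at least $s\ge0$ and be supported at positive distance from $M$. There is a constant $C$ such that the following holds for all $\gamma\le1/C$, $L\ge C$, $\eta\in[0,1]$ and all probability measures $\mu$ on $M$. If $\ell(f)\le\min_{\mathcal F_L}\ell+\eta$, then*

$$\Delta\ \ge\ \log\frac1{L^{-1}+\eta+\gamma^d}-\frac{r-s}{2}\log\frac1\gamma-\xi\tag{4}$$

*for a random variable $\xi\ge0$ with $\mathbb E\xi\le C$. In particular, if $L\gamma^{(r-s)/2}\to\infty$ as $\gamma\to0$, then $\mathrm{AUC}\to1$ uniformly over $\mu$ and over its minimizers.*

The data need not have a density or lie on a manifold. They may have infinitely many classes, or be an empirical distribution of any size. The constant does not depend on $\kappa$.

**Arbitrary data with insufficient capacity:** The threshold is already attained on a very simple support. Fix integers $1\le s<r\le d$, regard $\mathbb R^r$ as a subspace of $\mathbb R^d$, and put

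$$M_\pm=\{1\le\pm x_1\le2\}\times[-1,1]^{r-1},\qquad Q=\text{uniform on }[-\tfrac12,\tfrac12]^s\times\{0\}.$$

Let $\mathcal D$ be the space of probability densities on $M=M_+\cup M_-$, with the $L^1$ metric.

**Theorem 3** *Let $\kappa>r$, and let $L=L(\gamma)$ satisfy $L\to\infty$ and $L\gamma^{(r-s)/2}\to0$ as $\gamma\to0$.*

*(a) For a dense set of $\mu_0\in\mathcal D$ there are $\mu_\gamma\to\mu_0$ in $\mathcal D$ such that every minimizer of $\ell$ over $\mathcal F_L$ for the data $\mu_\gamma$ has*

$$\Delta=\log L-\frac{r-s}{2}\log\frac1\gamma+O_P(1).$$

*(b) For every fixed $\mu$ in a dense $G_\delta$ subset of $\mathcal D$,*

$$\liminf_{\gamma\to0}\ \sup\{\mathrm{AUC}: f\text{ minimizes }\ell\text{ over }\mathcal F_L\}=0.$$

Here $O_P(1)$ means bounded in probability, so part (a) matches (4) up to a bounded term. The outlier distribution is fixed in advance, lies at distance $1/2$ from $M$, and plays no part in training.

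Together, Theorems 2 and 3 show that the capacity needed to guarantee detection is $\gamma^{-(r-s)/2}$. It is exponential in the amount by which the outliers are simpler than the data, and further latent dimensions do not reduce it.

### 3.2 The Paradox as a Necessary Consequence of Optimality

The usual recipe is to fix the network, use a diagonal Gaussian encoder, and let $\gamma$ decrease. We now give explicit data on which it fails.

Let $2\le r\le d$. For $y\in[0,1]^{r-1}$ put $\tilde y=y/\sqrt{3r}$ and $u(y)=(1-|\tilde y|^2,\,2\tilde y)/(1+|\tilde y|^2)$. This is a conformal parametrization of a patch of the unit sphere on which $u_1\ge1/2$. Let $\mu$ be the law of

$$\pm G(V),\qquad G(v)=e_1+v_1\,u(v_2,\dots,v_r),\tag{5}$$

with a fair sign and $V$ uniform on $[0,1]^r$. Each sample is a class prototype plus a random pattern at a random intensity. The support consists of two solid cones in $\mathbb R^r$, separated by the empty slab $|x_1|<1$.

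**Theorem 4** *Let $\mu$ be given by (5), let $\kappa\ge r$, and fix any $L\ge L_0(r)$. For each $\gamma$, let $f$ minimize either $\ell_G$ or $\ell$ over $\mathcal F_L$, and let $p$ be the marginal of $p_f$ on $\mathbb R^r$. Then $\mathbb{KL}[\mu\|p]\le1/L$ for small $\gamma$. Yet if $Y$ is drawn from $p$ conditioned on $|x_1|\le1/2$, then*

$$\Pr\Big(\Delta\le-\frac{r-1}{30}\log\frac1\gamma\Big)\to1\qquad(\gamma\to0).$$

The fit can thus be as good as desired, while the model's own samples in the gap outrank real data by a diverging margin. When $d>r$, the proof shows that the optimal cost is $\frac{d-r}2\log\gamma+O(1)$. Learning $\gamma$ therefore drives the model into this regime. We have not optimized the constant $30$.

### 3.3 Practical Considerations

The law (3) has the two qualitative features seen in experiments. Capacity helps, and the difficulty is asymmetric: by (4), outliers with $s>r$ are detected at constant capacity. It also warns against choosing capacity by held-out likelihood. In Theorem 4, less than $1/L$ nats remain to be gained at the given $\gamma$, although detection fails completely.

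Our results have several limits.

- They concern global optima over a Lipschitz class, with constants that depend on $d$. We make no claim about gradient descent or particular image benchmarks.
- Theorems 1 and 3 assume a tight bound. Theorem 2 applies to any encoder if its variational gap is included in $\eta$, but we do not show that diagonal Gaussians make this gap small enough.
- The negative results use densities that are very large on a small part of the data. Whether constant capacity suffices for bounded smooth densities on disconnected manifolds remains open.
- For $s=0$, our bounds leave a gap between $\gamma^{-(r-1)/2}$ and $\gamma^{-r/2}$.

## REFERENCES

Anonymous. When do variational autoencoders know what they don't know? Manuscript under double-blind review, n.d.

C. Berenfeld, P. Rosa, and J. Rousseau. Estimating a density near an unknown manifold: a Bayesian nonparametric approach. *arXiv:2205.15717*, 2022.

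C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30, 1975.

L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214, 2000.

B. Dai and D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.

S. Ghosal and A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics*, 29, 2001.

T. Issenhuth, U. Tanielian, J. Mary, and D. Picard. Unveiling the latent space geometry of push-forward generative models. *ICML*, 2023.

H. Kamkari, B. Ross, J. Cresswell, A. Caterini, R. Krishnan, and G. Loaiza-Ganem. A geometric explanation of the likelihood OOD detection paradox. *ICML*, 2024.

D. Kingma and M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.

F. Koehler, V. Mehta, C. Zhou, and A. Risteski. Variational autoencoders in the presence of low-dimensional data: landscape and implicit bias. *ICLR*, 2022.

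W. Kruijer, J. Rousseau, and A. van der Vaart. Adaptive Bayesian density estimation with location-scale mixtures. *Electronic Journal of Statistics*, 4, 2010.

B. Lindsay. The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11, 1983.

G. Loaiza-Ganem, B. Ross, J. Cresswell, and A. Caterini. Diagnosing and fixing manifold overfitting in deep generative models. *TMLR*, 2022.

W. Lu, C. Hao, and Y. Chen. Deep networks favor simple data. *arXiv:2604.00394*, 2026.

J. Moser. On the volume elements on a manifold. *Transactions of the AMS*, 120, 1965.

E. Nalisnick, A. Matsukawa, Y. W. Teh, D. Gorur, and B. Lakshminarayanan. Do deep generative models know what they don't know? *ICLR*, 2019.

M. Rolínek, D. Zietlow, and G. Martius. Variational autoencoders pursue PCA directions (by accident). *CVPR*, 2019.

A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

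E. Tam, Q. Liu, B. Engelhardt, and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. *arXiv:2610.34484*, 2026.

U. Tanielian, T. Issenhuth, E. Dohmatob, and J. Mary. Learning disconnected manifolds: a no GANs land. *ICML*, 2020.

L. Zhang, M. Goldstein, and R. Ranganath. Understanding failures in out-of-distribution detection with deep generative models. *ICML*, 2021.

Y. Zheng, T. He, Y. Qiu, and D. Wipf. Learning manifold dimensions with conditional variational autoencoders. *NeurIPS*, 2022.

# Supplementary File

## 1. Notation and Preliminaries

Put $h=\sqrt\gamma$ and

$$K(x,y)=e^{-|x-y|^2/2h^2},\qquad P_\nu(x)=\int K(x,y)\,\nu(dy),\qquad P_f=P_{\nu_f}=(2\pi\gamma)^{d/2}p_f.$$

We write $\Phi$ for the standard normal distribution function and $A^t$ for the open $t$-neighborhood of $A$. Densities are identified with their measures. Positive constants $c,C$ may change from line to line and never depend on $h$.

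**Minimizers.** Composing $f$ with the projection onto the convex hull of the support of $\mu$ preserves $\mathcal F_L$. It lowers both costs, strictly unless $f$ already takes values in the hull. Decoders with values in the hull form a compact set under locally uniform convergence, and both costs are continuous on it. For these claims about $\ell_G$, note that only Gaussians $q$ with bounded KL term matter in (1), and these form a compact family.

Hence minimizers exist, and all of them take values in the hull. For data in $\mathbb R^r$, the remaining coordinates therefore contribute the same constant to every log-likelihood on $\mathbb R^r$. We may thus take $d=r$ when proving Theorems 3 and 4.

**Isoperimetry.** For $f\in\mathcal F_L$, the map $(z,w)\mapsto f(z)+hw$ is Lipschitz with constant $\Lambda=\sqrt{L^2+\gamma}$. As in Salmona et al. (2022), the Gaussian isoperimetric inequality (Borell, 1975) gives, for Borel sets $A$ and $t>0$,

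$$p_f(A^t)\ge\Phi\big(\Phi^{-1}(p_f(A))+t/\Lambda\big).\tag{6}$$

## 2. Proof of Theorem 1

We construct a mixing measure that satisfies the optimality condition of Lindsay (1983) up to $O(h^N)$, and then generate it with a bounded Lipschitz constant. The successive corrections are in the spirit of Kruijer et al. (2010) and Berenfeld et al. (2022). Here the support must be corrected as well as the weights.

Fix $N\ge1$, put $c_h=(2\pi\gamma)^{-r/2}$, and let $dx$ denote volume on $M$.

**Step 1: Laplace integrals.** Let $a(x,h)\in\mathbb R$ and $n(x,h)\in\mathbb R^d$ be smooth on $M\times[0,h_0]$, with $n(\cdot,0)=0$. For $v$ normal to $M$ at $x$, define

$$J[a,n](x,v,h)=c_h\int_MK\big(x+hv,\ x'+hn(x',h)\big)\,a(x',h)\,dx'.$$

For bounded $v$ this extends smoothly to $h=0$, with

$$J[a,n](x,v,0)=a(x,0)\,e^{-|v|^2/2}.\tag{7}$$

Indeed, insert a smooth cutoff to a small fixed neighborhood of $x$. The discarded part vanishes to infinite order at $h=0$. In the rest, substitute $x'=\exp_x(hw)$. The vector $(x'-x)/h$ is smooth in $(x,w,h)$, equals $w$ at $h=0$, has norm at least $|w|/2$, and has derivatives polynomially bounded in $w$. Dominated convergence therefore applies to every derivative, and $w\perp v$ gives (7).

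**Step 2: the certificate.** For smooth $b(x,h)$ with $b(\cdot,0)=1$, put

$$g(y)=c_h\int_MK(y,x)\,b(x,h)\,dx.$$

The integral $c_h\int_M K(y,x)^{1/2}dx$ is bounded uniformly in $y$ and $h$. Hence $g(y)\le Ce^{-\operatorname{dist}(y,M)^2/4h^2}$, and we can fix $R$ so that $g\le1/2$ outside $M^{Rh}$.

Every point of $M^{Rh}$ has the form $x+hv$, with $v$ normal at $x$ and $|v|\le R$. At such a point $g=J[b,0](x,v,h)$. By (7) and the implicit function theorem, for small $h$ this has a unique maximizer $v=n(x,h)$ in $|v|\le R$. The maximizer and the maximum value $T(x,h)$ are smooth, with $n(\cdot,0)=0$ and $T(\cdot,0)=1$.

Suppose that $T=1+h^je(x)+O(h^{j+1})$ with $j\ge1$, and replace $b$ by $b-h^je$. This subtracts $h^jJ[e,0]$ from $J[b,0]$. The old and new maximizers are both $O(h)$, so $J[e,0]=e(x)+O(h)$ at each of them. The new maximum is therefore $1+O(h^{j+1})$.

Start from $b=1$ and repeat finitely often. Writing $y_h(x)=x+hn(x,h)$ for the final $n$, we obtain

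$$g\le1+Ch^N\ \text{ everywhere},\qquad g\le\tfrac12\ \text{ off }M^{Rh},\qquad g\circ y_h=1+O(h^N).\tag{8}$$

**Step 3: the mixing measure.** Keep $b$ and $n$ fixed. By (7), the linear operator $a\mapsto J[a,n](\cdot,0,h)$ is the identity at $h=0$. The same successive correction, started at $a=m$, gives a smooth $a$ with $a(\cdot,0)=m$ and

$$J[a,n](x,0,h)=m/b+O(h^N).$$

By Fubini's theorem,

$$\int a\,(g\circ y_h)\,dx=\int b\,J[a,n](x,0,h)\,dx=1+O(h^N).$$

With (8), this gives $\int a\,dx=1+O(h^N)$. Let $\bar a=a/\int a\,dx$, which is positive for small $h$, and let $\nu^\circ$ be the image of $\bar a\,dx$ under $y_h$. Then

$$c_hP_{\nu^\circ}=(1+O(h^N))\,m/b\quad\text{on }M.\tag{9}$$

**Step 4: a decoder for $\nu^\circ$.** We use the construction of Moser (1965). Given smooth positive probability densities $m_0,m_1$ on the connected manifold $M$, solve $\operatorname{div}\nabla\psi=m_0-m_1$. The time-one flow of $\nabla\psi/((1-t)m_0+tm_1)$ is a diffeomorphism taking $m_0$ to $m_1$. It tends to the identity in $C^1$ when $m_1\to m_0$ in $C^\infty$.

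Let $U$ have density proportional to $\exp(-\sum_i(1-u_i^2)^{-1})$ on $(-1,1)^r$. The potential has Hessian at least $I$, so by the contraction theorem of Caffarelli (2000), $U$ is a 1-Lipschitz image of a standard Gaussian in $\mathbb R^r$.

Choose $\epsilon$ with $\epsilon\sqrt r$ below the injectivity radius. Choose a smooth path $\chi:[0,1]\to M$ that passes within geodesic distance $\epsilon/2$ of every point, and an orthonormal frame $E(t)$ along it. With $t=\Phi(Z_0)$ for one more Gaussian coordinate $Z_0$, the point $\exp_{\chi(t)}(\epsilon E(t)U)$ has a smooth positive density on $M$. Composing with a Moser map gives a Lipschitz $f_0:\mathbb R^{r+1}\to M$ with $\nu_{f_0}=\mu$.

Now compose $f_0$ with the Moser map from $m$ to $\bar a$, and then with $y_h$. These two maps tend in $C^1$ to the identity and the inclusion, respectively. So for small $h$, the measure $\nu^\circ$ is generated with Lipschitz constant $L_0=2\operatorname{Lip}(f_0)$. This constant does not depend on $N$.

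**Step 5: conclusion.** Let $f$ be a minimizer with $L\ge L_0$, and put $\varrho=P_f/P_{\nu^\circ}$. Optimality gives $\int\log\varrho\,d\mu\ge0$. By (9), Fubini's theorem and (8),

$$\int\varrho\,d\mu=(1+O(h^N))\int g\,d\nu_f\le1+Ch^N-\tfrac12\,\nu_f(\mathbb R^d\setminus M^{Rh}).$$

Therefore

$$\int(\varrho-1-\log\varrho)\,d\mu+\tfrac12\,\nu_f(\mathbb R^d\setminus M^{Rh})\le Ch^N.$$

Both terms are nonnegative. The first shows that $\varrho(X)\to1$ in probability, which with (9) proves the first claim. If $\operatorname{dist}(y,M)\ge h\log(1/\gamma)$, the second gives

$$P_f(y)\le Ch^N+e^{-(\log(1/\gamma)-R)^2/2}.$$

Since $N$ was arbitrary, the second claim follows. ∎

## 3. Proof of Theorem 2

The first lemma generates any discrete measure of dimension below the latent dimension, losing only a fraction $O(1/L)$ of each atom. Decoders that are constant on cells separated by walls also appear in Issenhuth et al. (2023). We need a bound that is independent of the number of atoms and of their weights.

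**Lemma 1** *Let $0<t<k$ with $k$ an integer. Let $\mathcal Y\subset\mathbb R^d$ be a finite set of diameter at most $A$ that is covered by $A\epsilon^{-t}$ balls of radius $\epsilon$ for each $\epsilon\le1$. There is $C=C(A,t,k)$ such that, for $L\ge C$ and any probability measure $\nu$ on $\mathcal Y$, some $L$-Lipschitz $f:\mathbb R^k\to\mathbb R^d$ has $\nu_f\ge e^{-C/L}\nu$.*

*Proof.* Discard points of zero mass. Take maximal $2^{-j}$-separated subsets for $j\ge1$, and attach each point at level $j+1$ to a nearest point at level $j$. This gives nested partitions, starting with $\{\mathcal Y\}$ at level $0$ and ending in singletons. Level $j$ has $n_j\le C2^{jt}$ cells, each of diameter at most $C2^{-j}$. Make this hierarchy a binary tree by repeatedly splitting the children of each cell into two groups whose sizes differ by at most one.

Assign a volume to each node, working from the leaves upward. A leaf $y$ receives $\nu(\{y\})$. A node of diameter $D$, whose children have volumes $V'$ and $V''$, receives a positive solution $V$ of

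$$V=V'+V''+(D/L)\,V^{1-1/k}.\tag{10}$$

Let $V_0\ge1$ be the volume of the root.

Among the nodes that split level $j$, consider those containing between $2^i+1$ and $2^{i+1}$ cells of level $j+1$. Because the splits are balanced, none contains another. So there are at most $2^{-i}n_{j+1}$ of them, and their total volume is at most $V_0$. Summing (10) over the tree and applying Hölder's inequality to each such group gives

$$V_0\le1+\frac CL\sum_{j,i\ge0}2^{-j}\,(2^{-i}n_{j+1})^{1/k}\,V_0^{1-1/k}\le1+\frac CL\,V_0^{1-1/k}.$$

The series converges because $t<k$. Hence $\lambda=V_0^{1/k}\le1+C/L\le2$.

Assign the cube $[0,\lambda]^k$ to the root. Given the box of a node, cut it across its longest side into three boxes, of volumes $V'$, $(D/L)V^{1-1/k}$ and $V''$ in that order. Give the outer two to the children. The longest side has length at least $V^{1/k}$, so the middle box has thickness at least $D/L$.

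Map each leaf box to its point of $\mathcal Y$. This map is $L$-Lipschitz, since two leaf boxes are separated by the middle box of their last common ancestor. By Kirszbraun's theorem it extends to $\mathbb R^k$ with the same constant. Precompose with the 1-Lipschitz map $z\mapsto\lambda(\Phi(z_1),\dots,\Phi(z_k))$. The result satisfies $\nu_f\ge\nu/V_0\ge e^{-kC/L}\nu$. ∎

**Lemma 2** *Let $M$ have dimension at most $r<\kappa$, and put $\rho=h\log(1/h)$. For $h\le c$, $L\ge C$ and every probability measure $\nu$ on $\mathbb R^d$, some $f'\in\mathcal F_L$ satisfies*

$$P_{f'}\ge\frac{e^{-C/L}}{\nu(M^\rho)+\gamma^d}\,P_\nu\quad\text{on }M.$$

*Proof.* We discretize by matching moments, as in Ghosal & van der Vaart (2001). Partition $M^\rho$ into at most $C\rho^{-r}\log^d(1/h)$ nonempty pieces, each inside a closed ball of radius $h$. Put $n=\lceil\log(1/h)\rceil$. By Carathéodory's theorem, the restriction of $\nu$ to a piece can be replaced by at most $n^d$ atoms in its ball, with the same moments of all degrees below $n$. Discard the mass outside $M^\rho$.

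By Fourier inversion, the $n$th derivative of $e^{-t^2/2}$ is bounded by $\mathbb E|Z_1|^n\le(2^nn!)^{1/2}$. Expanding $K(x,\cdot)$ about the center of each ball shows that these changes lower $P_\nu$ on $M$ by at most

$$\theta=2(2^n/n!)^{1/2}+e^{-\rho^2/2h^2}.$$

This is smaller than every power of $h$.

Add mass $2\theta$ at each point of an $h$-net of $M$ of size at most $Ch^{-r}$. Since $e^{-1/2}>1/2$, the resulting measure $\tilde\nu$ has $P_{\tilde\nu}\ge P_\nu$ on $M$. Its total mass is at most $\nu(M^\rho)+\gamma^d$.

The support of $\tilde\nu$ lies in $M^{2\rho}$ and has at most $C\rho^{-r}\log^{2d}(1/h)\le C\rho^{-r-1/2}$ points. It is therefore covered by $C\epsilon^{-r-1/2}$ balls of radius $\epsilon$ for every $\epsilon\le1$: use a cover of $M$ when $\epsilon\ge4\rho$, and one ball per point otherwise. Apply Lemma 1 to the normalization of $\tilde\nu$, with $t=r+\frac12$ and $k=r+1$. ∎

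*Proof of Theorem 2.* Put $\epsilon=L^{-1}+\eta+\gamma^d$ and $\beta=\nu_f(\mathbb R^d\setminus M^\rho)$. Lemma 2 with $\nu=\nu_f$ gives

$$\eta\ge\ell(f)-\ell(f')\ge-C/L-\log(1-\beta+\gamma^d)\ge\beta-C/L-\gamma^d.$$

So $\beta\le C\epsilon$. The dimension condition on $Q$ gives $\int K(x,y)\,Q(dx)\le Ch^s$ for all $y$. For $y\in M^\rho$, this integral is at most $e^{-c/\gamma}$. Hence

$$\mathbb E\,P_f(Y)\le C\epsilon h^s.\tag{11}$$

Next let $\upsilon$ be uniform on the $h$-net, so that $P_\upsilon\ge ch^r$ on $M$. Apply Lemma 2 to $(\nu_f+\upsilon)/2$ and use near-optimality again. This gives

$$\mathbb E\log\big(1+ch^r/P_f(X)\big)\le\eta+\log2+C/L+\gamma^d\le C.\tag{12}$$

Now (4) holds with

$$\xi=\log_+\frac{h^r}{P_f(X)}+\log_+\frac{P_f(Y)}{\epsilon h^s},$$

and $\mathbb E\xi\le C$ by (11) and (12). Markov's inequality gives the statement about AUC. ∎

## 4. Proof of Theorem 3

Take $d=r$ and write $x=(x_1,x_\perp)$. Call a quantity *negligible* if it is $O(h^N)$ for every $N$, and write $\simeq$ for equality up to a negligible error. For measures, the error is taken in total variation.

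**Step 1: the data.** Let $\mu_0=\alpha_+\mu_++\alpha_-\mu_-$ with $\alpha_\pm>0$, where $\mu_\pm$ has a smooth positive density on the closed inner box

$$\{a\le\pm x_1\le3-a\}\times[a-2,\,2-a]^{r-1},\qquad1<a<\tfrac32.$$

Such measures are dense in $\mathcal D$. Successive conditional quantile maps, composed with $\Phi$ in each coordinate, give Lipschitz maps $g_\pm$ that take the standard Gaussian on $\mathbb R^r$ to $\mu_\pm$.

Let $(u_+,u_-)$ maximize $\sum_\pm\alpha_\pm\log\Phi(u_\pm)$ subject to $u_++u_-=-2/\Lambda$. The maximizer stays bounded as $L\to\infty$. Put $w=1+\Lambda u_+$. Then $T\sim\mathcal N(w,\Lambda^2)$ satisfies $\Pr(\pm T\ge1)=\Phi(u_\pm)$.

For $(z_0,z)\in\mathbb R\times\mathbb R^r$, set

$$t=w+Lz_0,\qquad \theta=\min\Big\{1,\frac{|t|-a}{2\operatorname{diam}M}\Big\},$$

$$b(z)=\big(\Phi(z_1)-\tfrac12,\dots,\Phi(z_{s-1})-\tfrac12,0,\dots,0\big)\in\mathbb R^{r-1},$$

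and define

$$f^*(z_0,z)=\begin{cases}(t,b(z)),&|t|\le a,\\ (1-\theta)(\pm a,b(z))+\theta g_\pm(z),&\pm t\ge a.\end{cases}$$

This map is continuous. In the first region its derivative is block diagonal, with norm $L$. In the other regions the norm is at most $L/2+C$, and the values lie in the inner boxes. So $f^*\in\mathcal F_L$ for large $L$.

Put $p^*=p_{f^*}$ and

$$\mu_\gamma=\alpha_+\,p^*(\cdot\,|\,M_+)+\alpha_-\,p^*(\cdot\,|\,M_-).$$

The event $\theta<1$ has probability $O(1/L)$, and $\Phi(u_\pm)\to\alpha_\pm$. Since Gaussian smoothing converges in $L^1$, both $p^*$ and $\mu_\gamma$ tend to $\mu_0$ in $L^1$.

Fix $1<a''<a'<a$. Couple $X^*=f^*(Z_0,Z)+hW$ with

$$(T,B)=(w+LZ_0+hW_1,\ b(Z)+hW_\perp),$$

whose two components are independent. Outside an event of negligible probability, one of three things happens: $X^*=(T,B)$, or both first coordinates exceed $a'$, or both are below $-a'$. With $H_\pm=\{\pm x_1\ge1\}$, it follows that

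$$p^*(M_\pm)\simeq p^*(H_\pm)\simeq\Phi(u_\pm).$$

**Step 2: every minimizer agrees with $p^*$ outside the gap.** Let $p$ be the density of any minimizer for $\mu_\gamma$, and write $p(H_\pm)=\Phi(v_\pm)$. The chain rule and optimality give

$$\sum_\pm\alpha_\pm\Big(\log\frac{\alpha_\pm}{\Phi(v_\pm)}+\mathbb{KL}\big[p^*(\cdot|M_\pm)\,\big\|\,p(\cdot|H_\pm)\big]\Big)\le\mathbb{KL}[\mu_\gamma\|p^*]\simeq\sum_\pm\alpha_\pm\log\frac{\alpha_\pm}{\Phi(u_\pm)}.\tag{13}$$

By (6), $v_++v_-\le-2/\Lambda$. Together with (13), this shows that $v_\pm$ are bounded.

The function $\log\Phi$ is strongly concave on bounded intervals. The two numbers $\alpha_\pm(\log\Phi)'(u_\pm)$ are equal and positive, by the choice of $u_\pm$. Hence

$$\sum_\pm\alpha_\pm\log\Phi(v_\pm)\le\sum_\pm\alpha_\pm\log\Phi(u_\pm)-c\sum_\pm(v_\pm-u_\pm)^2.$$

So (13) forces $v_\pm\simeq u_\pm$ and makes both conditional divergences negligible. By Pinsker's inequality,

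$$p\simeq p^*\quad\text{on }H_+\cup H_-.\tag{14}$$

**Step 3: every minimizer agrees with $p^*$ in the gap.** The cost contains no term there, so we apply isoperimetry to slightly bent half-spaces.

Let $\zeta:\mathbb R^{r-1}\to[-1,1]$ be 1-Lipschitz, and put $\bar\zeta=\mathbb E\zeta(B)$. For $0\le\epsilon<\min(a''-1,\,a'-a'')$, define

$$F_\epsilon(t)=p\{x:x_1+\epsilon\zeta(x_\perp)\le t\}.$$

The function $x_1+\epsilon\zeta(x_\perp)$ has Lipschitz constant at most $\sqrt{1+\epsilon^2}$. By (6),

$$t\mapsto\Phi^{-1}(F_\epsilon(t))-\frac{t}{\Lambda\sqrt{1+\epsilon^2}}\quad\text{is nondecreasing.}\tag{15}$$

At $t=\pm a''$, the value $F_\epsilon(t)$ is determined by the restriction of $p$ to $H_\pm$. So (14) and the coupling give a negligible $\beta>0$, independent of $\zeta$ and $\epsilon$, such that at these two points

$$F_\epsilon(t)=\mathbb E\,\Phi\Big(\frac{t-w-\epsilon\zeta(B)}{\Lambda}\Big)+O(\beta)=\Phi\Big(\frac{t-w-\epsilon\bar\zeta}{\Lambda}\Big)+O(\epsilon^2+\beta).$$

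These values are bounded away from $0$ and $1$. Hence the function in (15) equals $-(w+\epsilon\bar\zeta)/\Lambda+O(\epsilon^2+\beta)$ at both endpoints of $[-a'',a'']$. By monotonicity it does so throughout the interval. Therefore

$$F_\epsilon(t)=\Pr(T+\epsilon\bar\zeta\le t)+O(\epsilon^2+\beta)\qquad(|t|\le a'').\tag{16}$$

Let $\omega$ be 1-Lipschitz and supported in $[-1,1]$, and put $\Omega(t)=\int_t^\infty\omega$. Integrating (16) against $\omega$ gives

$$\int\Omega\big(x_1+\epsilon\zeta(x_\perp)\big)\,p(dx)=\mathbb E\,\Omega(T+\epsilon\bar\zeta)+O(\epsilon^2+\beta).$$

Subtract the case $\epsilon=0$, expand $\Omega$ to first order, and take $\epsilon=\sqrt\beta$. We obtain

$$\int\omega(x_1)\zeta(x_\perp)\,p(dx)=\mathbb E[\omega(T)\zeta(B)]+O(\sqrt\beta).$$

By rescaling, the error remains negligible for test functions whose supremum norms and Lipschitz constants are polynomial in $1/h$.

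Let $p_T$ and $p_B$ be the densities of $T$ and $B$. Both $p$ and $p_T\otimes p_B$ are convolutions of probability measures with $\mathcal N(0,\gamma I)$, so both are $Ch^{-r-1}$-Lipschitz. Testing with a product kernel of width $h^{r+2}$ gives

$$p(x)=p_T(x_1)\,p_B(x_\perp)+O(h)\qquad(|x_1|\le\tfrac12).\tag{17}$$

**Step 4: part (a).** On the support of $Q$ we have $p_T\asymp1/L$ and $p_B\asymp h^{-(r-s)}$. Their product diverges by assumption, so (17) gives $p(Y)\asymp h^{-(r-s)}/L$.

By (14), $p\to\mu_0$ in $L^1$. Also $\mu_\gamma\to\mu_0$, and the density of $\mu_0$ is bounded above and below on its support. Hence $\log p(X)=O_P(1)$. This proves (a), uniformly over minimizers.

**Step 5: part (b).** Let $S_\gamma(\mu)$ be the supremum of AUC over the minimizers for $\mu$. Fix $\gamma$, and restrict to the compact set of decoders in $\mathcal F_L$ with values in the convex hull of $M$.

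On this set, $\log p_f$ depends continuously on $f$, uniformly on bounded sets. So $\ell$ is jointly continuous in $(\mu,f)$, and $\Pr(\Delta\ge0)$ is jointly upper semicontinuous. If $\mu_n\to\mu$, every limit point of minimizers for $\mu_n$ is a minimizer for $\mu$. Thus $S_\gamma$ is upper semicontinuous, and

$$\mathcal U_j=\bigcup_{\gamma<1/j}\{\mu\in\mathcal D:S_\gamma(\mu)<1/j\}$$

is open. By (a), $S_\gamma(\mu_\gamma)\to0$, so $\mathcal U_j$ is dense. Since $\mathcal D$ is complete, Baire's theorem shows that $\bigcap_j\mathcal U_j$ is the required dense $G_\delta$ set. ∎

**High-level picture:** Bending a half-space by $\epsilon$ costs only $\epsilon^2$ in the isoperimetric inequality, but it measures the transverse distribution of the model to first order. A model that attains the inequality must therefore have the same cross-section all the way across the gap. A vanishing fraction of the data fixes that cross-section at the two ends.

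## 5. Proof of Theorem 4

Take $d=r$. Constants may now depend on $L$. Let $m$ be the density of $\mu$, and let $\Gamma_\pm=\pm G([0,1]^r)$. Put $w=1/L$ and $\eta=\gamma^{1/13}$. Since $m(\pm G(v))\asymp v_1^{1-r}$, the variable $\log m(X)$ has finite moments of all orders.

**Step 1: a reference VAE.** Set

$$v_1(z)=\frac{\Phi(|z_1|)-\Phi(w)}{\Phi(-w)},\qquad v_i(z)=\Phi(z_i)\quad(2\le i\le r),$$

and define

$$f^\circ(z)=\begin{cases}Lz_1e_1,&|z_1|\le w,\\ \operatorname{sign}(z_1)\,G(v(z)),&|z_1|\ge w.\end{cases}$$

Any further latent coordinates are ignored by the decoder and encoded by the prior. The map is continuous. On $|z_1|>w$, its first two derivatives are bounded independently of $L\ge1$, so $f^\circ\in\mathcal F_L$ for $L\ge L_0(r)$.

On that region $f^\circ$ is injective, and it takes the conditioned Gaussian to $\mu$. Hence, for $x=f^\circ(z)$,

$$\mathcal N(z\,|\,0,I)\,/\,|\det Df^\circ(z)|=2\Phi(-w)\,m(x).$$

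Because $u$ is conformal and has unit length, the columns of $Df^\circ$ are orthogonal. This allows the linearized encoder of Dai & Wipf (2019) to be diagonal; compare Rolínek et al. (2019). Encode $x$ by $z+\delta$, where $\delta\sim\mathcal N(0,\operatorname{diag}\sigma_i^2)$ and $\sigma_i=h/|\partial_if^\circ(z)|$. The expression in braces in (1) becomes

$$-\log\big(2\Phi(-w)m(x)\big)+\Big[\frac{\mathbb E|f^\circ(z+\delta)-f^\circ(z)|^2}{2\gamma}-\frac r2+\frac12\sum_i\sigma_i^2\Big].\tag{18}$$

Put $\tau=h^{1/6}$, and suppose first that $v(z)\in[\tau,1-\tau]^r$. Since $\Phi'\ge c\min(\Phi,1-\Phi)$, we have $|\partial_if^\circ(z)|\ge c\tau^2$. We also have $|z_1|-w\ge c\tau$.

The remainder in the linearization of $f^\circ$ at $z$ is thus at most $C|\delta|^2/\tau$. This follows from Taylor's theorem when $|\delta|<c\tau$, and from the Lipschitz bound otherwise. The $L^2$ norm of the remainder is at most $Ch^2/\tau^5=Ch\tau$. Since $\mathbb E|Df^\circ(z)\delta|^2=r\gamma$, the bracket in (18) is $O(\tau)$.

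The remaining data have probability at most $2r\tau$. For them use $\sigma_i=h$ instead, which costs at most $C+|z|^2/2$. By Hölder's inequality, their total excess over the first term of (18) is $O(\tau^{12/13})=O(\eta)$.

Let $f$ minimize either cost, and put $p=p_f$. Then $\ell(f)\le\ell_G(f^\circ)$, so

$$\mathbb{KL}[\mu\|p]\le-\log(2\Phi(-w))+C\eta.\tag{19}$$

The first term on the right is $\sqrt{2/\pi}\,/L+O(L^{-2})$. This proves the claim about the fit. It also shows that both optimal costs in $\mathbb R^r$ stay bounded, so those in $\mathbb R^d$ equal $\frac{d-r}2\log\gamma+O(1)$.

**Step 2: the bridge collapses.** Write $p(\Gamma_\pm)=\Phi(a_\pm)$. Data processing gives

$$\mathbb{KL}[\mu\|p]\ge-\tfrac12\sum_\pm\log\big(2\Phi(a_\pm)\big).$$

So (19) implies $p(\Gamma_\pm)\ge c$. By concavity of $\log\Phi$, and since $w-1/\Lambda=O(\gamma)$, it also implies

$$a_++a_-\ge-2/\Lambda-C\eta.$$

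Let $D_\pm(x)=\operatorname{dist}(x,\Gamma_\pm)$. For $0<t<2$, the sets $\{D_-<t\}$ and $\{D_+<2-t\}$ are disjoint. By (6), the complement of their union has $p$-mass at most

$$\Phi\Big(-a_+-\frac{2-t}\Lambda\Big)-\Phi\Big(a_-+\frac t\Lambda\Big)\le C\eta.$$

Integrating over $t$ gives

$$\int\big[\min(D_-,2)+\min(D_+,2)-2\big]\,p(dx)\le C\eta,\tag{20}$$

and the integrand is nonnegative.

Let $S=\{|x_1|\le1/2\}$. For $x\in S$ and a point $e_1+tu$ of $\Gamma_+$,

$$|e_1+tu-x|^2\ge(1-x_1)^2+\tfrac t2+(|x_\perp|-t)_+^2\ge(1-x_1)^2+\tfrac14\min(1,|x_\perp|^2).$$

The same holds for $\Gamma_-$, with $1+x_1$ in place of $1-x_1$. So on $S$ the integrand in (20) is at least $c\min(1,|x_\perp|^2)$.

The half-space $\{x_1\le-1/2\}$ has $p$-mass in $[c,1-c]$, so (6) gives $p(S)\ge c$. For $Y\sim p(\cdot\,|\,S)$, Markov's inequality now yields

$$\Pr\big(|Y_\perp|>\gamma^{1/27}\big)\le C\gamma^{1/13-2/27}\to0.$$

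**Step 3: comparing likelihoods.** The tube $S\cap\{|x_\perp|\le\gamma^{1/27}\}$ has volume $O(\gamma^{(r-1)/27})$. The part of it where $p\le\gamma^{-(r-1)/28}$ therefore has vanishing $p$-mass. Hence $p(Y)>\gamma^{-(r-1)/28}$ with probability tending to one.

Since $p$ integrates to one, the set $\{p>\gamma^{-(r-1)/420}\}$ has vanishing volume. It therefore has vanishing mass under the fixed density $m$. So $p(X)\le\gamma^{-(r-1)/420}$ with probability tending to one. As $\frac1{28}-\frac1{420}=\frac1{30}$, the theorem follows. ∎
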